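# Shuffling the Columns Does Not Stabilize Partial Pivoting

Claude

*Autonomous unpublished manuscript*

### Abstract

In sketch-and-pivot CUR decomposition, the row skeleton is found by LU with partial pivoting (LUPP) on columns of the input matrix. Once these columns are selected, the sketch affects only their order. We ask whether a random order protects LUPP from adversarial inputs, and show that it does not. We construct $n\times n$ integer matrices, with polynomially bounded entries and condition number, whose growth factor is $\exp(\Omega(n/\log^2 n))$ for most column orders. Even orthogonal matrices can have growth $\exp(n^{\Omega(1)})$ for almost all orders. We also determine the worst-case probability that a shuffle brings the growth below $e^g$: it is $\exp(-n/g)$, up to logarithmic factors in the exponent. Finally, we give orthonormal bases whose LUPP row skeleton is exponentially suboptimal in every order.

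## 1 Introduction

The randomized skeleton selection of Dong and Martinsson ([1, Section 2.4], [2]) calls LUPP twice. Given $\mathbf A$ and a random embedding $\boldsymbol\Gamma$, it pivots on $(\boldsymbol\Gamma\mathbf A)^\top$ to select columns $\mathbf C=\mathbf A(:,J_s)$. It then pivots on $\mathbf C$ to select rows $\mathbf R=\mathbf A(I_s,:)$.

The robustness of this scheme is attributed to random mixing, but only the first call sees a mixed matrix. The second sees original columns in an order chosen by the sketch. For instance, if $\mathbf A$ has orthonormal columns and all are selected, a Gaussian sketch shuffles them uniformly.

One might expect shuffling to suffice. The growth in Wilkinson's classical example disappears when its last column is moved to the front, and every matrix has an order with quasi-polynomial growth, namely that of complete pivoting [3]. This leads to our question:

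> *Is a random column order enough to protect partial pivoting from adversarial inputs?*

### 1.1 Our Contributions

**Nearly exponential growth in random order.** The answer is negative for well-conditioned matrices. The worst-case exponent drops by at most a factor $O(\log^2 n)$ (Theorem 1). On orthogonal matrices, the growth can still be stretched exponential (Theorem 2).

**A matching bound on the chance of a good order.** One complete pivot every $b$ steps limits the growth to $n^{O(b\log n)}$ (Theorem 3). Consequently, the probability in Theorem 1 is sharp up to logarithmic factors in its exponent.

**Row skeletons that fail in every order.** For every $\alpha<2$, there are orthonormal bases with $l$ columns and $\mathrm{poly}(l)$ rows whose interpolation constant is at least $\alpha^l$ in all $l!$ orders (Theorem 4). The algorithm of [1, 2] can therefore select optimal columns and still return an exponentially suboptimal CUR decomposition (Corollary 1).

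### 1.2 Related Work

**Worst-case growth.** The bound $2^{n-1}$ and its extremal matrices are due to Wilkinson [3] and Higham and Higham [4]. Orthogonal matrices with exponential growth are studied in [5, 6]. Shah and Urschel [7] show that instability persists for sparse matrices and for a randomized version of the partial pivoting rule. Here the rule stays greedy and only the column order is random. For an $m\times l$ orthonormal basis, Sorensen and Embree [8] bound the interpolation constant of LUPP (equivalently, DEIM) by $\sqrt{ml/3}\,2^l$, and give an exponential example in a prescribed order. We know of no earlier exponential example for random or arbitrary column orders.

**Randomization as a remedy.** Following the experiments of [9], polynomial growth on Gaussian matrices was proved in [10] and sharpened to $n^{1/2+o(1)}$ by Urschel [11]. Lower bounds on the tail appear in [12]. Urschel also shows that an inverse-polynomial Gaussian perturbation reduces the growth of any matrix to $n^{O(\log\log n)}$ with high probability. Melgaard and Gu [13] obtain quasi-polynomial growth by choosing columns adaptively from a sketch of the Schur complement. Our results rule out such guarantees for a uniform shuffle.

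**Borrowed ideas.** Using pivot choices as logic gates goes back to Vavasis [14], for a fixed order. We also use the cycle rule for spanning trees [15], and our schedule resembles a hierarchical timing wheel [16]. Theorem 3 adapts Wilkinson's determinant argument [3].

Section 2 fixes notation. Section 3 states the main results, which Sections 4 and 5 prove. Section 6 gives the converse, and Section 7 treats row skeletons.

## 2 Problem Setup

**Notation.** We use MATLAB notation for submatrices, $\|\cdot\|$ for the Euclidean and spectral norms, and $\kappa$ for the condition number. Logarithms are natural. The letters $c,C$ denote positive absolute constants. The matrix $\boldsymbol\Pi$ is a uniformly random permutation. We generate it by giving the columns independent uniform *arrival times* in $[0,1]$.

**Partial pivoting.** Suppose the columns $J$ of a matrix $\mathbf A$ with full column rank have been eliminated using pivot rows $I$. We call $(I,J)$ the *state*. The *residual* of a vector $\mathbf a$ is
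$$\mathbf a-\mathbf A(:,J)\,\mathbf A(I,J)^{-1}\mathbf a(I).$$
Thus the residual of column $j\notin J$ is the unique vector $\mathbf{Az}$ with
$$\operatorname{supp}\mathbf z\subseteq J\cup\{j\},\qquad z_j=1,\qquad(\mathbf{Az})(I)=\mathbf 0.\tag{1}$$
When column $j$ arrives, LUPP pivots on a row where its residual has largest magnitude. The growth factor $\rho(\mathbf A)$ is the largest magnitude of an entry of any column residual at any step, divided by $\|\mathbf A\|_{\max}$. Arithmetic is exact. Ties may be broken by any rule that does not look at the future order.

## 3 Large Growth under Random Column Orders

**Theorem 1 (Well-conditioned matrices).** *For $C\le g\le cn/\log^2n$, there is an $n\times n$ integer matrix $\mathbf A$ with $\|\mathbf A\|_{\max}\le g^C$ and $\kappa(\mathbf A)\le g^C$ such that*
$$\mathbb P\big[\rho(\mathbf A\boldsymbol\Pi)\le e^g\big]\le\exp\Big(-\frac{cn}{g\log^2g}\Big).$$

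**Theorem 2 (Orthogonal matrices).** *For all large $n$, there is an $n\times n$ orthogonal matrix $\mathbf Q$ such that*
$$\mathbb P\big[\rho(\mathbf Q\boldsymbol\Pi)\le\exp(n^c)\big]\le\exp(-n^c).$$

Taking $g$ to be a small multiple of $n/\log^2n$ in Theorem 1 gives nearly exponential growth for 99% of the orders. Taking $g=\Theta(\log n)$ shows that finding an order with a prescribed polynomial growth can require $\exp(n^{1-o(1)})$ shuffles, even when the condition number is polylogarithmic.

Both proofs use a tall matrix that forces $T$ designated rows to be pivoted in a prescribed sequence, although its columns arrive at random. On this matrix LUPP maintains a spanning tree: an arriving column adds an edge, and its pivot deletes a lightest edge of the resulting cycle. The designated rows are edges joining the leaves of a binary tree to a ground vertex. Other columns keep time and raise edge weights, so that the leaf edges are deleted one after another. An edge at depth $k$ is needed only once every $2^k$ time units, so deep edges need few copies. This keeps the size at $O(T\log^2T)$.

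## 4 Forcing a Pivot Sequence

### 4.1 Construction

Let $h$ be a large integer and $c_0$ the constant of Lemma A.1. Fix an absolute constant $\tau\le\min\{1,c_0\}/10$ with $1/\tau\in\mathbb N$, and set
$$T=2^h,\qquad\Lambda=24h,\qquad M=4T\Lambda/\tau,\qquad N=(2h+3)M.$$
We use two small parameters $\eta,\zeta$. The notation $O^*(x)$ means that all entries have magnitude at most $N^Cx$, with $C$ independent of $\eta$ and $\zeta$. Both parameters are taken to be $N^{-C_0}$ for a sufficiently large absolute integer $C_0$.

**The graph.** The vertices are the pairs $v=(k,r)$ with $0\le k\le h$ and $0\le r<2^k$, together with a *ground*. The parent of $(k,r)$ is $(k-1,\,r\bmod 2^{k-1})$, and the parent of the root $(0,0)$ is the ground. We call $(h,s)$ *leaf $s$*. Put
$$\mathbf a_v=\mathbf e_v-\mathbf e_{\mathrm{parent}(v)},\qquad\lambda_k=\lfloor2^{k-1}\rfloor,\qquad\gamma_v=\frac1{\Lambda2^k},$$
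where $\mathbf e_{\rm ground}=\mathbf 0$.

**Columns.** For each $v=(k,r)$ there are $M/2^k$ *links* and $M/2^k$ *timers* of type $v$. There are also $M$ *clocks*, making $N$ columns in total. Timers and clocks are the *control columns*.

**Rows.** Each $v$ has a *vertex row*, viewed as an edge from $v$ to the ground. Each link of type $v$ has a *private row*, viewed as an edge from $v$ to its parent. These are the *edge rows*. Each control column has its own *fire row* and *idle row*.

Order the rows as (edge, fire, idle) and the columns as (link, control). Define
$$\mathbf B=\begin{bmatrix}\mathbf{DE}&\eta^2\mathbf P_1\\-\eta^2\mathbf P_2&\mathbf I+\eta\mathbf K\\\mathbf 0&\boldsymbol\Theta\end{bmatrix},$$
with the following blocks, whose unspecified entries are zero.

- In $\mathbf E$, a link of type $v$ equals $\mathbf a_v$ on the vertex rows and $1$ on its private row.
- $\mathbf D=\operatorname{diag}(1-\eta^4w)$, where $w$ is the initial *weight* of an edge row. The vertex row of leaf $s$ has weight $s$, and the other vertex rows have weight $-1$. A private row of type $(k,r)$ has weight $r-2^k+\frac12$.
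- In $\mathbf P_1$, a timer of type $v$ equals $\mathbf a_v$ on the vertex rows.
- $\mathbf P_2(i,j)=2^k$ if timer $i$ and link $j$ have the same type $(k,r)$.
- $\mathbf K(i,j)=1$ if $i,j$ are timers of the same type (including $i=j$), or if $i$ is a clock and $j$ is a timer. Also, $\mathbf K(i,j)=-\gamma_v$ if $i$ is a timer of type $v$ and $j$ is a clock.
- $\boldsymbol\Theta$ is diagonal. Its entry is $\frac12$ for a clock, and $1+\eta+\eta^2\gamma_v\big(\Lambda(r-\lambda_k+T)-\frac12\big)$ for a timer of type $v=(k,r)$.

**The source of growth.** Let $\mathbf Z$ be the $T\times T$ lower shift, indexed by the leaves $0,\dots,T-1$. Put
$$\mathbf G=\mathbf I-\tfrac12\mathbf Z+\tfrac58\mathbf Z^2,\qquad\mathbf W=(\mathbf I+\tfrac54\mathbf Z)\mathbf G=\mathbf I+\tfrac34\mathbf Z+\tfrac{25}{32}\mathbf Z^3,\qquad\mathbf f^\top=\tfrac14\mathbf e_{T-1}^\top\mathbf G.$$
Let $\boldsymbol\Psi$ replace the leaf coordinates $\mathbf x$ of a vector by $\mathbf{Wx}$, append a *target* coordinate $\mathbf f^\top\mathbf x$, and leave the other coordinates unchanged. Our tall matrix is $\widetilde{\mathbf B}=\boldsymbol\Psi\mathbf B$. Below, $\mathbf e_0$ is the coordinate vector of leaf $0$.

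**Lemma 1.** *The square matrix $[\boldsymbol\Psi,\mathbf e_0]$ and its inverse have norm at most $C$. Moreover, $\operatorname{Range}(\boldsymbol\Psi)=\mathbf y^\perp$ for a vector $\mathbf y$ supported on the leaves and the target, with $y_{\rm target}=1$ and $|y_0|=\frac15(\frac54)^T$.*

*Proof.* The forward bound is immediate. To solve $\mathbf{Wx}+\xi\mathbf e_0=\mathbf b$ and $\mathbf f^\top\mathbf x=\beta$, put $\mathbf x'=\mathbf{Gx}$. Then
$$x'_{T-1}=4\beta,\qquad x'_{s-1}=\tfrac45(b_s-x'_s),\qquad\xi=b_0-x'_0,$$
which is a bounded linear map of $(\mathbf b,\beta)$. Also $\|\mathbf G^{-1}\|\le C$, since $\mathbf G=(\mathbf I-\omega\mathbf Z)(\mathbf I-\bar\omega\mathbf Z)$ with $|\omega|^2=\frac58$. Finally, the leaf part of $\mathbf y^\top$ is $-\mathbf f^\top\mathbf W^{-1}=-\frac14\mathbf e_{T-1}^\top(\mathbf I+\frac54\mathbf Z)^{-1}$. ∎

### 4.2 One Elimination Step

A control column *fires* or *idles* when it pivots on its own fire or idle row, respectively. An edge is *live* if its row is unpivoted and is either a vertex row or the private row of an eliminated link. A state of LUPP on $\widetilde{\mathbf B}$ is *regular* if:

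1. every eliminated clock has fired, and every eliminated timer has fired or idled;
2. the eliminated links have pivoted on vertex rows or private rows of eliminated links, and the live edges form a spanning tree;
3. the pivoted leaf rows form an initial segment of $0,\dots,T-1$.

The initial state is regular, its tree being the star at the ground. Let $c_*$ count the fired clocks and $c_v$ the fired timers of type $v=(k,r)$. Define the current *tick* and the current weight of the private rows of type $v$ by
$$t=\lfloor c_*/\Lambda\rfloor-T,\qquad w_v=r+2^k(c_v-1)+\tfrac12.\tag{2}$$
Vertex rows keep their initial weights.

**Lemma 2.** *In a regular state $(I,J)$:*

*(a) $\mathbf B(I,J)^{-1}=O^*(1)$, and $\widetilde{\mathbf B}(I,J)^{-1}(\boldsymbol\Psi\mathbf x)(I)=\mathbf B(I,J)^{-1}\mathbf x(I)$ for every $\mathbf x$.*

*(b) An arriving clock fires. An arriving timer of type $v=(k,r)$ fires if $t\ge r+2^kc_v-\lambda_k$, and idles otherwise.*

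*(c) An arriving link closes a cycle with the live tree, and pivots on the row of a lightest edge of that cycle.*

*In (b) and (c), the pivot has magnitude at least $\frac12$.*

*Proof.* (a) With suitable edge orientations, every vector in $\operatorname{Range}(\mathbf E)$ is a circulation. A combination of eliminated links that vanishes on $I$ is therefore a circulation on the live tree, and so is zero. Hence the pivot block of $\mathbf E$ is invertible. Its inverse has entries in $\{0,\pm1\}$, because an incidence matrix stacked on an identity is totally unimodular.

At $\eta=0$, the matrix $\mathbf B(I,J)$ is the direct sum of this block and a diagonal matrix with entries $1$ or $\frac12$. The remaining terms are $O^*(\eta)$, which proves the first claim.

By condition 3, and since the target is unpivoted, $(\boldsymbol\Psi\mathbf x)(I)=\boldsymbol\Psi(I,I)\mathbf x(I)$ with $\boldsymbol\Psi(I,I)$ unit triangular. This proves the second claim. We may thus compute residuals in $\mathbf B$ and then apply $\boldsymbol\Psi$.

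For (b) and (c), let $\mathbf z=O^*(1)$ be as in (1). Write $\mathbf z_L$ for its link part and $\Phi$ for the set of fired columns. Each idle row has a single nonzero entry, so $\mathbf z$ vanishes on the columns that idled.

(b) The pivoted edge rows give $\mathbf z_L=O^*(\eta^2)$. The pivoted fire rows then give $\mathbf z_\Phi=-\eta\mathbf K(\Phi,j)+O^*(\eta^2)$. On the fire row of $j$, the residual is therefore
$$1+\eta\mathbf K(j,j)-\eta^2\sum_{i\in\Phi}\mathbf K(j,i)\mathbf K(i,j)+O^*(\eta^3).$$
It equals $\boldsymbol\Theta(j,j)$ on the idle row of $j$, and is $O^*(\eta)$ elsewhere. A clock thus fires. For a timer the sum equals $c_v-\gamma_vc_*$, so the fire entry minus the idle entry is
$$\eta^2\gamma_v\Big(c_*+\tfrac12-\Lambda(r+2^kc_v-\lambda_k+T)\Big)+O^*(\eta^3).$$
The bracket has magnitude at least $\frac12$, and is positive exactly when $t\ge r+2^kc_v-\lambda_k$.

(c) The pivoted fire rows give $\mathbf z_\Phi=\eta^2\mathbf P_2(\Phi,:)\mathbf z_L+O^*(\eta^3)$. The residual is thus $O^*(\eta^2)$ on the fire and idle rows. On the edge rows it is
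$$\big(\mathbf{DE}+\eta^4\mathbf P_1(:,\Phi)\mathbf P_2(\Phi,:)\big)\mathbf z_L+O^*(\eta^5)=\mathbf D'\mathbf E\boldsymbol\Delta\mathbf z_L+O^*(\eta^5).$$
Here $\mathbf D'=\operatorname{diag}(1-\eta^4w)$ uses the current weights, and $\boldsymbol\Delta$ scales each link of type $v=(k,r)$ by $1+\eta^42^kc_v$. The equality holds because the corresponding column of $\mathbf P_1(:,\Phi)\mathbf P_2(\Phi,:)$ is $2^kc_v\mathbf a_v$.

The residual vanishes on $I$. By the bound on the inverse pivot block of $\mathbf E$, its edge part is
$$\boldsymbol\Delta(j,j)\,\mathbf D'\boldsymbol\chi+O^*(\eta^5),$$
where $\boldsymbol\chi$ is the signed indicator of the cycle. Distinct weights differ by at least $\frac12$. The lightest edges of the cycle therefore exceed all other entries in magnitude by at least $\eta^4/4$.

It remains to apply $\boldsymbol\Psi$ to $\mathbf D'\boldsymbol\chi$. The cycle contains at most two vertex rows, and if it contains two, their signs are opposite. The entry of the smaller (or only) leaf row on the cycle is unchanged. The entry of a larger leaf row does not increase in magnitude, and that edge is not lightest. All other leaf entries have magnitude at most $\frac{25}{32}$, and the target entry at most $\|\mathbf f\|_1=\frac{17}{32}$. The maximum is therefore still attained on a lightest edge. ∎

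### 4.3 The Schedule

For $v=(k,r)$ and $0\le s<T$ with $s\equiv r\pmod{2^k}$, the *window* $(v,s)$ consists of the ticks $s-\lambda_k,\dots,s$. The windows of a fixed $v$ are disjoint. Let $\mathcal E$ be the event that

- tick $T-1$ ends by time $\tau$, and
- in every window $(v,s)$, a timer of type $v$ arrives and a link of type $v$ arrives after it.

Here ticks are counted by clock arrivals, so $\mathcal E$ depends only on the arrival times.

**Proposition 1.** *For large $h$, $\mathbb P[\mathcal E]\ge0.9$. On $\mathcal E$, all states up to the end of tick $T-1$ are regular, and the row of leaf $s$ is pivoted during tick $s$.*

*Proof.* Each of the $2T$ ticks has duration distributed as the $\Lambda$-th smallest of $M$ uniform variables. By Chernoff's bounds, all durations lie in $[\Lambda/(2M),\,2\Lambda/M]$ except with probability $4Te^{-\Lambda/6}$. In that case the total duration is at most $4T\Lambda/M=\tau$, and each half of a window at depth $k$ lasts at least $2^k\Lambda/(8M)$. A given set of $M/2^k$ links or timers misses such an interval with probability at most $e^{-\Lambda/8}$. There are $(h+1)T$ windows, so
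$$\mathbb P[\mathcal E^c]\le4Te^{-4h}+2(h+1)Te^{-3h}\le0.1.$$

Assume $\mathcal E$ and induct on the elimination steps. Lemma 2 preserves conditions 1 and 2. The next two claims use regularity only before the step in question, and together they preserve condition 3.

*Leaf $s$ is not pivoted before tick $s$.* For $v=(k,r)$, let $s_v$ be the least integer at least $s$ that is congruent to $r$ modulo $2^k$. If $w_v>s$, then (2) gives $c_v\ge1$ and $r+2^k(c_v-1)\ge s_v$. Applying Lemma 2(b) to the latest firing of type $v$ yields
$$w_v>s\ \Longrightarrow\ t\ge s_v-\lambda_k.\tag{3}$$

Suppose the row of leaf $s$ is pivoted. No other edge has weight $s$, so the rest of the cycle is a simple path from leaf $s$ to the ground with all weights above $s$. This path avoids the vertex rows of weight $-1$. It therefore climbs the binary tree until one of two things happens:

- It uses a link of type $v=(0,0)$, for which $s_v=s$.
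- It turns down along a link of type $v=(k,r)$, where $v$ is the sibling of a vertex just visited. Then $s_v=s+2^{k-1}$.

In both cases $s_v=s+\lambda_k$, and (3) gives $t\ge s$.

*Leaf $s$ is pivoted by the end of tick $s$.* First, $w_v>s$ holds once a timer of type $v$ has arrived in the window $(v,s)$. Indeed, $w_v>s-2^k$ at the start of the window, by the initial weight or by induction on the windows. If $w_v\le s$, then $r+2^kc_v=s$, so the timer fires.

When a link of type $v$ arrives afterwards, its endpoints become connected by live edges of weight above $s$. Either the link is live itself, or it was a lightest edge of its cycle. Such a connection is never lost: weights only increase, and a deleted edge is bypassed by edges that are at least as heavy.

Apply this to every $v$ on the path from leaf $s$ to the root. By the end of tick $s$, leaf $s$ is connected to the ground by live edges of weight above $s$. The live edges contain no cycle, so the row of leaf $s$ has been pivoted. ∎

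## 5 Square Completions

We now complete $\widetilde{\mathbf B}$ to a square matrix. One added column will carry the growth. The others must stay away from the rows of $\widetilde{\mathbf B}$ until the schedule has finished.

*Proof of Theorem 1.* Let $\mathbf F$ consist of the $p$ coordinate vectors of the vertex and fire rows of $\mathbf B$, so that $N/2\le p\le N$. On the private and idle rows, $\mathbf B$ is diagonal with entries in $[\frac12,2]$. Hence $[\mathbf B,\mathbf F]$ is square with inverse $O^*(1)$. With $\mathbf H$ from Lemma A.1, define
$$\mathbf A_1=\begin{bmatrix}\widetilde{\mathbf B}&\zeta\boldsymbol\Psi\mathbf F&\mathbf 0&\mathbf e_0\\\mathbf 0&\mathbf H&\mathbf I_p&\mathbf 0\end{bmatrix}.$$
Its order is at most $3N+1$, and $\|\mathbf A_1\|_{\max}\le2$. Up to column order, it is $[\boldsymbol\Psi,\mathbf e_0]\oplus\mathbf I_p$ times a block triangular matrix with diagonal blocks $[\mathbf B,\zeta\mathbf F]$, $1$ and $\mathbf I_p$. By Lemma 1, $\kappa(\mathbf A_1)\le N^C$. Its entries are rational, with a common denominator at most $N^C$.

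Call the $2p$ middle columns *padding*. By Markov's inequality, the following hold together with probability at least $0.9-\tau-2\tau/c_0>\frac12$:

- $\mathcal E$ occurs;
- the last column arrives after time $\tau$;
- at most $c_0p$ padding columns arrive by time $\tau$.

On this event we claim that, until tick $T-1$ ends, padding columns pivot in the bottom block and the first $N$ columns behave as in Section 4. Inductively, the pivot block is block triangular with square invertible diagonal blocks. For one of the first $N$ columns, the padding coefficients in (1) therefore vanish, and its residual is unchanged.

For a padding column, let $\mathbf z\ne\mathbf 0$ collect the padding coefficients. By Lemma A.1, the bottom residual has an entry of magnitude at least $\|\mathbf z\|/((p+2)\sqrt p)$. The top residual is the residual of $\zeta\boldsymbol\Psi[\mathbf F,\mathbf 0]\mathbf z$ with respect to $\widetilde{\mathbf B}$. By Lemma 2(a), this is $O^*(\zeta\|\mathbf z\|)$, which proves the claim.

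The vector $(\mathbf y;\mathbf 0)$ is orthogonal to every column except the last. At the end of tick $T-1$, its only unpivoted nonzero coordinate is $y_{\rm target}=1$. The residual of the last column thus has target entry $\mathbf y^\top\mathbf e_0=y_0$. Hence the growth is at least $\frac1{10}(\frac54)^T$.

Choose $T$ as the least power of two with $\frac1{10}(\frac54)^T>e^g$. Then $\mathbf A_1$ has order $n_1\le Cg\log^2g\le n$. Take the direct sum of $\lfloor n/n_1\rfloor$ copies and an identity, and clear denominators. Elimination decouples across the copies, and their arrival times are independent. The growth is therefore at most $e^g$ with probability at most $2^{-\lfloor n/n_1\rfloor}$. ∎

*Proof of Theorem 2.* Put $\hat{\mathbf y}=\mathbf y/\|\mathbf y\|$ and $\mathbf X=[\widetilde{\mathbf B}/\|\widetilde{\mathbf B}\|,\ \hat{\mathbf y}]$, so that $\|\mathbf X\|=1$. With $L=\zeta^{-3}$, start from the standard orthogonal dilation
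$$\begin{bmatrix}\mathbf X&(\mathbf I-\mathbf{XX}^\top)^{1/2}\\(\mathbf I-\mathbf X^\top\mathbf X)^{1/2}&-\mathbf X^\top\end{bmatrix}\oplus\mathbf I_L.$$
Mix the rows below $\mathbf X$, and the columns to its right, by independent Haar orthogonal matrices. Each entry outside $\mathbf X$ is then the inner product of a uniform unit vector, in dimension at least $L$, with an independent vector of norm at most one. Its magnitude exceeds $\zeta$ with probability at most $2e^{-L\zeta^2/2}$. A union bound gives an orthogonal matrix $\mathbf O$ with corner $\mathbf X$ and all other entries at most $\zeta$ in magnitude.

Since $\|\hat{\mathbf y}\|=1$, the vector $(\hat{\mathbf y};\mathbf 0)$ is a column of $\mathbf O$. Each of the at most $2L$ columns $\mathbf o_i$ to its right therefore has its top part in $\mathbf y^\perp$. By Lemma 1, this top part is $\boldsymbol\Psi\mathbf x_i$ with $\mathbf x_i=O^*(\zeta)$.

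Fix an $N\times N$ orthogonal matrix $[\boldsymbol\nu^\top;\mathbf H_0]$ with $\boldsymbol\nu=\mathbf 1/\sqrt N$. Replace each $\mathbf o_i$ by a *group* of $N$ columns, equal to $\mathbf o_i\boldsymbol\nu^\top$ on the rows of $\mathbf O$ and to $\mathbf H_0$ on $N-1$ new rows used only by this group. The result $\mathbf Q_1$ is orthogonal, of order at most $T^C$.

With probability at least $0.9-\tau-2L\tau^N>\frac12$, the event $\mathcal E$ occurs, and the column $\hat{\mathbf y}$ and at least one column of every group arrive after time $\tau$. We claim that, until tick $T-1$ ends, each group then pivots on its own new rows, and the first $N$ columns pivot as in Section 4. As before, block triangularity makes the coefficients in (1) vanish on every group not containing the arriving column.

For one of the first $N$ columns, Lemma 2 gives a top entry of magnitude at least $1/(2\|\widetilde{\mathbf B}\|)$. All entries below the rows of $\mathbf X$ are $O^*(\zeta)$, so the pivot is unchanged.

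For a column of group $i$, its coefficient vector $\mathbf z\in\mathbb R^N$ on that group has a zero coordinate. Hence
$$\|\mathbf H_0\mathbf z\|^2=\|\mathbf z\|^2-(\boldsymbol\nu^\top\mathbf z)^2\ge\|\mathbf z\|^2/N,$$
and some new row carries an entry of magnitude at least $\|\mathbf z\|/N$. By Lemma 2(a), the coefficients on the first $N$ columns are $O^*(\zeta\|\mathbf z\|)$. So is the residual on the rows of $\mathbf O$. This proves the claim.

At the end of tick $T-1$, the residual of the column $\hat{\mathbf y}$ has target entry $\mathbf y^\top\hat{\mathbf y}\ge\frac15(\frac54)^T$. Take $T$ to be the largest power of two with $T^C\le\sqrt n$. The direct sum of $\lfloor\sqrt n\rfloor$ copies of $\mathbf Q_1$ and an identity proves the theorem. ∎

## 6 The Chance of a Good Order

A pivot is *complete* if it has the largest magnitude in the entire Schur complement. A shuffle produces occasional complete pivots by chance, and few are needed.

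**Theorem 3.** *Let $\mathbf A\in\mathbb R^{n\times n}$ be invertible. If the pivots of LUPP at steps $1,b+1,2b+1,\dots$ are complete, then $\log\rho(\mathbf A)\le b(1+\log n)^2$. Consequently, for every invertible $\mathbf A$ and $(1+\log n)^2\le g\le n$,*
$$\mathbb P\big[\rho(\mathbf A\boldsymbol\Pi)\le e^g\big]\ge\exp\Big(-\frac{4n(1+\log n)^3}{g}\Big).$$

For example, fix $a\in(0,1)$. By Theorems 1 and 3, the worst-case probability of growth at most $\exp(n^a)$ is $\exp(-n^{1-a+o(1)})$.

*Proof.* Let $D_k(t)$ be the largest magnitude of a $k\times k$ minor of the Schur complement after $t$ steps. Each such minor after step $t+1$ is, up to sign, the previous minor bordered by the pivot row and column, divided by the pivot. Expansion along the pivot column gives
$$D_k(t+1)\le(k+1)D_k(t).$$
For a complete pivot, Hadamard's inequality gives
$$D_k(t+1)\le\frac{D_{k+1}(t)}{D_1(t)}\le\sqrt{k+1}\,D_{k+1}(t)^{k/(k+1)}.$$
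Thus, whenever $b$ divides $t$,
$$D_k(t+b)^{1/k}\le(k+1)^{b/k}D_{k+1}(t)^{1/(k+1)}.$$
For $qb<n$, iterating over $k=1,\dots,q$ yields
$$D_1(qb)\le\Big(\prod_{k=1}^q(k+1)^{b/k}\Big)D_{q+1}(0)^{1/(q+1)}\le n^{b(1+\log n)}\sqrt n\,D_1(0).$$
The intermediate steps contribute a factor of at most $2^{b-1}$. This proves the first claim.

For the second, take $b=\lfloor g/(1+\log n)^2\rfloor$. Given the past, the next column contains a largest entry with probability at least $1/n$. The designated pivots are therefore all complete with probability at least $n^{-\lceil n/b\rceil}$, and $\lceil n/b\rceil\le4n(1+\log n)^2/g$. ∎

## 7 Row Skeletons That Fail in Every Order

For skeleton selection, the relevant quantity is the interpolation constant $\|\mathbf C\,\mathbf C(I_s,:)^{-1}\|$. Unlike the growth factor, it can be exponentially large in every order.

**Theorem 4.** *For every $\alpha\in(1,2)$ and all large $l$, there are a matrix $\mathbf Q\in\mathbb R^{m\times l}$ with orthonormal columns and $m\le l^{O_\alpha(1)}$, and a unit vector $\mathbf v\perp\operatorname{Range}(\mathbf Q)$, with the following property. In every column order, the pivot rows $I$ of LUPP on $\mathbf Q$ satisfy*
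$$\|\mathbf Q(I,:)^{-1}\mathbf v(I)\|\ge\alpha^l.$$

By the upper bound in [8], the base cannot exceed $2$. The theorem also covers complete and rook pivoting, since each is LUPP in some column order.

*Proof.* Choose $d\ge2$ so that the positive root $\varphi$ of $x^d=x^{d-1}+\dots+1$ exceeds $\alpha$. Index rows by the $m_0=O(l^{d+1})$ pairs $(i,U)$ with $i\in[l]$, $U\subseteq[l]\setminus\{i\}$ and $|U|\le d$. For $\epsilon>0$, define
$$\mathbf Y_0((i,U),:)=(\mathbf e_i-\mathbf 1_U)^\top,\qquad u_{(i,U)}=d-|U|,\qquad\mathbf Y=\mathbf Y_0+\epsilon\mathbf u\mathbf 1^\top.$$
This construction is invariant under relabeling $[l]$, so it suffices to consider the order $1,\dots,l$. Put
$$U_t=\{j\ge1:t-d\le j<t\},\qquad x_t=d+\sum_{j\in U_t}(x_j-1).$$
By induction, $d=x_1<x_2<\cdots$. For $t>d$, each term is the sum of the previous $d$ terms. Hence $x_l=\Omega_d(\varphi^l)$.

We claim that step $t$ pivots on $(t,U_t)$. Assume this for the earlier steps. Let $\bar{\mathbf x}=\sum_{j<t}x_j\mathbf e_j$ and $\epsilon'=\epsilon/(1+\epsilon\mathbf 1^\top\bar{\mathbf x})$. The $(i,U)$ entry of $\mathbf Y(\mathbf e_t-\epsilon'\bar{\mathbf x})$ is
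$$\mathbf Y_0((i,U),t)+\epsilon'\Big(d+\sum_{j\in U}(\bar x_j-1)\Big)-\epsilon'\bar x_i.$$
This vanishes on the earlier pivot rows, so it is the residual. The bracket lies in $[0,x_t]$ and equals $x_t$ only for $U=U_t$. Since $0\le\bar x_i<x_t$, the unique entry of largest magnitude is $1+\epsilon'x_t$, at $(t,U_t)$. This proves the claim.

For the final pivot set, $\mathbf Y(I,:)\mathbf x=(1+\epsilon\mathbf 1^\top\mathbf x)\mathbf u(I)$. Also, $\mathbf Y_0$ contains an identity. For small $\epsilon$ we thus have
$$\|\mathbf Y(I,:)^{-1}\mathbf u(I)\|\ge x_l/2,\qquad\sigma_{\min}(\mathbf Y)\ge\tfrac12,\qquad\mu:=\|\mathbf Y\|\le l^{O(d)}.$$

Let $K=\lfloor4m_0\mu^2\rfloor+1$. Append $K$ copies of $K^{-1/2}(\mu^2\mathbf I-\mathbf Y^\top\mathbf Y)^{1/2}$ below $\mathbf Y$, and divide by $\mu$. The resulting $\mathbf Q$ has orthonormal columns. The new rows are never pivots, because for $\mathbf z\ne\mathbf 0$,
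$$\frac{\mu\|\mathbf z\|}{\sqrt K}<\frac{\|\mathbf z\|}{2\sqrt{m_0}}\le\|\mathbf{Yz}\|_\infty.$$

Finally, write $(\mathbf u;\mathbf 0)/\mu=\mathbf{Qa}+\nu\mathbf v$, with $\mathbf v$ a unit vector orthogonal to $\operatorname{Range}(\mathbf Q)$. Then $\|\mathbf a\|,|\nu|\le2\|\mathbf u\|$, and
$$\mathbf Y(I,:)^{-1}\mathbf u(I)=\mathbf a+\nu\,\mathbf Q(I,:)^{-1}\mathbf v(I).$$
Hence $\|\mathbf Q(I,:)^{-1}\mathbf v(I)\|\ge x_l/(4\|\mathbf u\|)-1$, which exceeds $\alpha^l$ for large $l$. ∎

**Corollary 1.** *Let $\mathbf A=[\mathbf Q,\sigma\mathbf v]$, with singular values $1,\dots,1,\sigma$. Run the algorithm of [1, 2] with any random $\boldsymbol\Gamma\in\mathbb R^{l\times m}$ for which $\boldsymbol\Gamma\mathbf Q$ is almost surely invertible. With probability tending to one as $\sigma\to0$, the column skeleton is optimal, $\|\mathbf A-\mathbf{CC}^\dagger\mathbf A\|=\sigma$, while*
$$\|\mathbf C\,\mathbf C(I_s,:)^{-1}\|\ge\alpha^l,\qquad\min_{\mathbf U}\|\mathbf A-\mathbf{CUR}\|\ge\alpha^l\sigma/\sqrt2.$$

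*Proof.* Fix $\boldsymbol\Gamma$. The pivots of $(\boldsymbol\Gamma\mathbf Q)^\top$ are nonzero, while the residual entries in the last row of $(\boldsymbol\Gamma\mathbf A)^\top$ are $O(\sigma)$. For small $\sigma$, the matrix $\mathbf C$ is therefore $\mathbf Q$ in some order. This gives the column error, and Theorem 4 gives the first inequality.

Put $\mathbf b=\mathbf Q(I_s,:)^{-1}\mathbf v(I_s)$ and $\mathbf k=(-\sigma\mathbf b;1)$. Then $\mathbf{Rk}=\mathbf 0$. Once $\sigma\|\mathbf b\|\le1$, every $\mathbf U$ satisfies
$$\|\mathbf A-\mathbf{CUR}\|\ge\|\mathbf{Ak}\|/\|\mathbf k\|\ge\sigma\|\mathbf b\|/\sqrt2.\qquad∎$$

## 8 Discussion

A random column order leaves the worst case of partial pivoting nearly unchanged, even on well-conditioned integer matrices. For sketch-and-pivot CUR decomposition, the row stage needs its own safeguard, because neither optimal columns nor any reordering of them ensures a good row skeleton.

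**Limitations and future directions.** Our examples are adversarial, have large constants, and are analyzed in exact arithmetic. They do not conflict with the good performance observed in [1, 2]. Unlike Theorem 1, Section 7 uses exponentially small parameters $\epsilon$ and $\sigma$. We have not determined whether the factor $\log^2 g$ in Theorem 1 is necessary, or whether the exponent in Theorem 2 can approach one.

## Appendix A: Technical Lemma

**Lemma A.1.** *There is $c_0>0$ such that, for all large $p$, some $\mathbf H\in\{\pm1\}^{p\times p}$ satisfies $\|[\mathbf H,\mathbf I_p]\mathbf z\|\ge\|\mathbf z\|/(p+2)$ for every $\mathbf z$ with at most $c_0p$ nonzero entries.*

*Proof.* By [17, Theorem 5.39], an $a\times b$ matrix of independent uniform signs has $\sigma_{\min}\ge\sqrt a-C\sqrt b-t$ with probability at least $1-2e^{-ct^2}$. Take $b=\lfloor c_0p\rfloor$, $a=p-b$ and $t=\sqrt p/2$. For small $c_0$, a union bound over the $\binom pb^2$ submatrices gives an $\mathbf H$ whose $(p-b)\times b$ submatrices all have $\sigma_{\min}\ge1$.

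Let $\mathbf r=\mathbf{Hz}_1+\mathbf z_2$. Restricting to the rows outside the support of $\mathbf z_2$ gives $\|\mathbf z_1\|\le\|\mathbf r\|$. Then $\|\mathbf z_2\|\le\|\mathbf r\|+p\|\mathbf z_1\|\le(p+1)\|\mathbf r\|$. ∎
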